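# A Cubic Barrier for Whitening and Other Second-Moment Preprocessing in a Gaussian Model of Spurious Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitening a representation can make a linear probe more robust to spurious correlations. We ask how much more a better preprocessing step could achieve. We study a standard Gaussian model with minority fraction $\pi$, noise level $\sigma$ in every coordinate and an unknown rotation, in the limit $d/n\to\psi\in(0,1)$. We allow any affine preprocessing and any convex loss chosen from the sample covariance and the class means, followed by an $\ell_2$-regularized or max-margin fit. Unless its numerical scales are exponential in $n$, every such probe has asymptotic worst-group error at least $\Phi\big(-20\pi/(\psi(1-\psi)\sigma^3)\big)$. It therefore needs $\pi$ of order $\sigma^3$, an order that whitened least squares already attains. This barrier is not statistical. For small $\sigma$, two least-squares fits that know $\sigma$ and $\pi$ but use no group labels succeed once $\pi\gg\sigma^4$, which is optimal even with group labels. The main step is a Gaussian tail bound for the training margins of convex probes that does not require the preprocessing to be continuous in the data.

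## 1 Introduction

A classifier trained on data in which an irrelevant attribute usually agrees with the label can fail on the minority of points where the two disagree (Sagawa et al., 2020). Holstege et al. (2026) propose to whiten the representation before fitting a linear probe. They show that this removes the preference of the max-margin classifier for high-variance directions, and they connect its success to uniform training margins. They close by asking which geometry is optimal for robustness.

There are many candidates. One can shrink, clip or invert eigenvalues, remove principal components, or rescale the direction between the class means. One can also change the loss. We show that, in the isotropic and randomly rotated case of their data-generating process with fewer features than samples, none of these changes improves the order of the minority fraction that is needed. For a fixed ratio $d/n\in(0,1)$ and small noise $\sigma$, the thresholds for small worst-group error are as follows.

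| Method | Minority fraction | Result |
|---|---|---|
| Any convex probe built from the first two moments, with subexponential numerical scales | order $\sigma^3$ is necessary | Theorem 1 |
| Whitened least squares | order $\sigma^3$ suffices | Proposition 2 |
| Any affine classifier, with group labels | order $\sigma^4$ is necessary | Theorem 3(a) |
| Two least-squares fits, given $\sigma$ and $\pi$, without group labels | order $\sigma^4$ suffices | Theorem 3(b) |

The first row is our main result. A very small group can only be learned if its training margins are much larger than those of the other points. We prove that a convex fit cannot produce such margins when its geometry is computed from the first two moments. Near-uniform margins, which help to explain why whitening works, thus also limit it.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the barrier, and Section 5 gives the probe that passes it. Section 6 lists limitations. All proofs are in Appendix A.

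## 2 Related work

**Whitening and uniform margins:** Holstege et al. (2026) compute the limiting coefficients of the whitened max-margin classifier when $d>n$, and treat noiseless core and spurious features when $d<n$. Puli et al. (2023) advocate uniform margins, and spectral decoupling (Pezeshki et al., 2021) has a similar effect. These works analyze particular methods. Our bound covers all geometries computed from the same moments.

**Lower bounds for minority groups:** Wald et al. (2023) show that rules that interpolate with a positive margin fail to be invariant in a highly overparameterized model. We borrow their idea of randomizing the signal directions and relating training margins to test margins. Kini et al. (2021), Behnia et al. (2022) and Lai and Muthukumar (2024) enlarge minority margins using group labels. For $d\gtrsim n^2\log n$, Lai and Muthukumar obtain a sample requirement that corresponds to our $\sigma^4$. Stromberg et al. (2025) study class weights when $d<n$. Our two-step probe takes from Just Train Twice (Liu et al., 2021) the idea of locating the minority with a first fit.

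**Convex estimators in high dimension:** Celentano and Montanari (2022) prove barriers for convex penalties in regression, where the penalty does not depend on the design. Representations of fitted values as proximal images of Gaussians go back to El Karoui et al. (2013). Our proof uses the Kac–Rice method, which Maillard et al. (2020) and Asgari et al. (2025) apply to empirical risks with Gaussian designs. It also uses a variant of a determinant identity of Marcus et al. (2022), and a change of variables familiar from vector approximate message passing (Rangan et al., 2019). The new feature is a finite-sample bound that allows the penalty to be an arbitrary function of the covariance of the training sample itself.

## 3 Synthetic data-generating process

Let $y\in\{-1,1\}$ be the label and $a\in\{-1,1\}$ the spurious attribute. The representation is

$$
x=A\Big(\frac{y\,e_1+a\,e_2}{\sigma}+\xi\Big),\qquad \xi\sim\mathcal N(0,I_d),
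\tag{1}
$$

where $A$ is invertible and unknown. Suitable diagonal matrices $A$ give the process in Theorem 1 of Holstege et al. (2026), for any scales of the spurious and noise features. We call the model *isotropic* if $A$ is a Haar-distributed orthogonal matrix. Up to a rotation and an overall scale, this is their process with $\gamma=1$ and noise variance $\sigma^2$ in every coordinate.

The majority group $g=+$ has $a=y$, and the minority group $g=-$ has $a=-y$. The training sample has $n_g$ independent points from group $g$, split equally between the two classes. Throughout,

$$
n\to\infty,\qquad d/n\to\psi\in(0,1),\qquad n_-/n\to\pi\in(0,\tfrac12),
$$

with $\sigma\in(0,1]$ fixed. We write $\pi_-=\pi$ and $\pi_+=1-\pi$.

For a classifier $f(x)=w^\top x+w_0$ with $w\ne0$, define

$$
b_g=\mathbb E[\,y\,w^\top x\mid g\,],\qquad 
t_g=\frac1{n_g}\sum_{i:\,g_i=g}y_if(x_i),\qquad 
\nu=\|A^\top w\|.
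$$

These are the mean test margin, the mean training margin and the standard deviation of the score. The largest test error over the four pairs $(y,a)$ is $\Phi(-\mathrm M)$, where $\Phi$ is the standard normal distribution function and

$$
\mathrm M=\frac{\min(b_+,b_-)-|w_0|}{\nu}
$$

is the *worst-group margin*.

## 4 A lower bound for moment-based probes

**Definition 1 (Moment-based probe).** A moment-based probe is a measurable rule that maps

$$
\Big(\sum_i x_ix_i^\top,\ \sum_{i:\,y_i=1}x_i,\ \sum_{i:\,y_i=-1}x_i\Big)
$$

to an affine map $x\mapsto Tx+c$ of any output dimension and two closed proper convex losses $\ell_1,\ell_{-1}$. It returns $f(x)=\hat\theta^\top(Tx+c)$, where

$$
\hat\theta=\arg\min_\theta\ \sum_{i=1}^n\ell_{y_i}\big(y_i\,\theta^\top(Tx_i+c)\big)+\tfrac12\|\theta\|^2 .
$$

The regularization strength is absorbed into $T$ and $c$. The definition includes centering, standardization, empirical whitening, whitening with the shrinkage estimator of Ledoit and Wolf (2020), and keeping or removing principal components. It allows logistic, hinge and squared losses, class weights, spectral decoupling and a penalized intercept. The loss that is $0$ on $[1,\infty)$ and $+\infty$ elsewhere gives the max-margin classifier.

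Let $m_i=y_if(x_i)$ be the training margins, and let $K_{ij}=y_iy_j(Tx_i+c)^\top(Tx_j+c)$. The optimality conditions are

$$
m=K\alpha,\qquad \alpha_i\in-\partial\ell_{y_i}(m_i).
\tag{2}
$$

Fix any sequence $R=R_n\ge n$ with $\log R=o(n)$.

**Definition 2 (Regular fit).** A fit is regular if (2) holds with $\|\alpha\|\le R$ and $\|K\|\le R$, and if $\nu\ge1/R$.

Since $R=e^{\sqrt n}$ is allowed, this only excludes extreme numerical scales. For the logistic and hinge losses, $\|\alpha\|\le\sqrt n$ always holds. For the max-margin classifier, $\|\alpha\|\le R$ holds if the preprocessed data are separable with margin $R^{-1/2}$.

**Theorem 1 (Cubic barrier).** *In the isotropic model, fix a list of at most $R$ moment-based probes. Simultaneously for all regular fits in the list,*

$$
\mathrm M\le\frac{20}{\psi(1-\psi)}\cdot\frac{\pi}{\sigma^3}+o_P(1).
$$

The proof is in Appendix A.1. Because the bound is simultaneous, it survives tuning over the list, even if the tuning uses a validation set with group labels. For probes that are equivariant under rotations, it holds with $A=I$. Empirical whitening followed by a fixed loss is equivariant under all invertible maps, so for that probe it holds for every $A$.

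### 4.1 The role of training margins

Theorem 1 follows from two facts. The first is that only a fixed share of a group's training margin carries over to test data.

**Lemma 1 (Training and test margins).** *In the isotropic model, fix a list of at most $R$ affine classifiers computed from the training sample and its group labels. Simultaneously for all of them and for both groups,*

$$
b_g=\frac{2\pi_g}{2\pi_g+\psi\sigma^2}\;t_g+o_P(\nu).
$$

When $\pi\ll\sigma^2$, the minority's share is of order $\pi/\sigma^2$. The majority's training margin is at most of order $\nu/\sigma$. Passing the cubic barrier therefore requires $t_-\gg\nu/\sigma$. The second fact rules this out. Let $s_m$ be the pooled within-class standard deviation of the training margins, computed with divisor $n$.

**Theorem 2 (Convex probes cannot single out a group).** *Fix a list of at most $R$ moment-based probes and $\varepsilon>0$. With probability tending to one, uniformly over invertible $A$, every regular fit in the list satisfies*

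$$
|t_--t_+|\le\frac{1+\varepsilon}{1-\psi}\cdot\frac2\sigma\,s_m+\varepsilon\nu .
$$

Here $2/\sigma$ is the Mahalanobis distance between the two groups within a class. The constant does not depend on $\pi$, the loss or the geometry. In contrast, the Cauchy–Schwarz inequality only gives $|t_--t_+|\le s_m/\sqrt{\pi(1-\pi)}$ in the limit.

A leave-one-out argument does not apply directly, because changing one point can change the geometry arbitrarily. Instead, we rotate the sample in a way that preserves its moments and bound the density of the fitted margins (Appendices A.3 and A.4).

### 4.2 Relation to whitening

Take $T=(\sum_ix_ix_i^\top)^{-1/2}$, $c=0$ and the loss $(1-m)^2/2$. We call this probe whitened least squares.

**Proposition 2 (Whitening reaches the barrier).** *For every invertible $A$, whitened least squares is regular with probability tending to one, and*

$$
\mathrm M\ge\sqrt{1-\psi}\,\frac{2\pi}{\sigma(2\pi+\sigma^2)}-o_P(1).
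$$

For $\pi\le\sigma^2$, the leading term is at least $\frac23\sqrt{1-\psi}\,\pi/\sigma^3$. In this range, Theorem 1 is therefore tight up to a factor that depends only on $\psi$.

## 5 Going beyond second moments

Individual residuals contain information that the moments do not. The following *two-step probe* uses $\sigma$ and $\pi$, but no group labels.

1. Regress the constant $1$ on the vectors $y_ix_i$ by least squares. Flag the points whose residual exceeds $\sigma^{3/4}$.
2. Regress again, with target $1+\frac{\sigma^2}{2\pi}$ for flagged points and $1+\frac{\sigma^2}{2(1-\pi)}$ for the others. Return the coefficient vector $w$, with $w_0=0$.

Define

$$
\mathrm M_*=\Big(\sigma^2+\frac{\psi\sigma^4}{4\pi(1-\pi)}\Big)^{-1/2}.
$$

**Theorem 3 (Quartic threshold without group labels).**

*(a) In the isotropic model, every affine classifier computed from the training sample and its group labels has $\mathrm M\le\mathrm M_*+o_P(1)$.*

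*(b) There are $C,\sigma_0>0$, depending only on $\psi$, such that for $\sigma\le\sigma_0$, $\pi\ge\exp(-\sigma^{-1/3})$ and every invertible $A$, the two-step probe has*

$$
\mathrm M\ge(1-C\sigma^{1/4})\sqrt{1-\psi}\;\mathrm M_*-o_P(1).
$$

Part (a) is a standard type of bound (compare Lelarge and Miolane, 2019). We include it to show that part (b) has the optimal order.

For example, take $\pi=\sigma^{7/2}$ in the isotropic model, and let $n\to\infty$ and then $\sigma\to0$. Every regular moment-based probe has limiting worst-group error at least $1/2$. The worst-group error of the two-step probe tends to zero.

## 6 Discussion and Conclusion

In the isotropic model with $d/n\to\psi<1$, whitening already reaches the best threshold order available to regular moment-based probes. That threshold exceeds the statistical limit by a factor of order $1/\sigma$. A further gain in order requires leaving this class, for example by adapting the targets to individual residuals.

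The results have several limitations. Theorem 1 does not cover $\psi\ge1$. For a non-equivariant probe it is a statement about a random rotation, and other matrices $A$ may make the signal directions easier to find. The constant 20 is not optimized, so the separation is only established for small $\sigma$. The two-step probe needs $\sigma$ and $\pi$. Finally, our analysis is Gaussian and asymptotic, and we have not run experiments.

## A Proofs

Unless stated otherwise, we use standardized coordinates. We replace $w$ by $A^\top w$, so that $\nu=\|w\|$, and write

$$
z_i=y_iA^{-1}x_i=\mu_{g_i}+\xi_i,\qquad \mu_\pm=(e_1\pm e_2)/\sigma ,
$$

with independent standard Gaussian $\xi_i$. The two means are orthogonal and have norm $\Delta=\sqrt2/\sigma$. Their difference $h=\mu_--\mu_+$ has norm $2/\sigma$.

Let $Z$ and $\Xi$ have rows $z_i$ and $\xi_i$, and let $\bar z_g$ be the group averages. Then $b_g=w^\top\mu_g$. By class balance, $t_g=w^\top\bar z_g$. We use the standard facts that the singular values of $\Xi$ lie between $\sqrt n-\sqrt d$ and $\sqrt n+\sqrt d$ up to $o_P(\sqrt n)$, and that

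$$
\|\bar z_g\|^2\xrightarrow{p}\Delta^2+\psi/\pi_g,\qquad \bar z_+^\top\bar z_-\xrightarrow{p}0 .
\tag{3}
$$

Let $N\subset\mathbb R^n$ be the span of the two class indicators. Write $P_N$ for the projection onto $N$ and $u^\perp=u-P_Nu$, so that $s_m=\|m^\perp\|/\sqrt n$. Let $q=\mathbf 1_-/n_--\mathbf 1_+/n_+$, where $\mathbf 1_g$ is the indicator of group $g$. Then $q\in N^\perp$, $\|q\|^2=n/(n_+n_-)$ and $q^\top m=t_--t_+$. With $\bar\mu=(n_+\mu_++n_-\mu_-)/n$,

$$
Z=\mathbf 1\bar\mu^\top+\frac{qh^\top}{\|q\|^2}+\Xi .
\tag{4}
$$

### A.1 Proof of Theorem 1

If $\pi\Delta^2>1$, then $\mathrm M\le\Delta\le\pi\Delta^3$, which implies the claim. So assume $\pi\Delta^2\le1$. The next bounds hold up to $o_P(\nu)$, simultaneously for all regular fits.

By (3) and $\Delta\ge\sqrt2$, we have $t_+\le(\Delta+\sqrt2)\nu\le2\Delta\nu$. Since $m^\perp=(Zw)^\perp$, equation (4) gives

$$
s_m\le(1+\sqrt\psi)\,\nu+\sqrt\pi\,\|h\|\,\nu\le(2+\sqrt2)\,\nu .
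$$

Theorem 2 with a small fixed $\varepsilon$ now gives $t_-\le7\Delta\nu/(1-\psi)$, because $2+\sqrt2(2+\sqrt2)<7$. The coefficient of $t_-$ in Lemma 1 is at most $\pi\Delta^2/\psi$. Hence

$$
\mathrm M\le\frac{b_-}{\nu}\le\frac{7\pi\Delta^3}{\psi(1-\psi)}+o_P(1).
$$

Finally, $7\Delta^3=14\sqrt2/\sigma^3<20/\sigma^3$. ∎

### A.2 Proof of Lemma 1

Here we use the observed coordinates. The vectors $y_ix_i$ have identity covariance and means $\Delta Q_g$, where $Q=(Q_+,Q_-)$ is a uniformly random orthonormal pair.

First replace $Q$ by a matrix $U$ with independent $\mathcal N(0,1/d)$ entries. Given the sample, the column $U_g$ is Gaussian with

$$
\text{mean }\ \frac{\Delta}{d+\Delta^2n_g}\sum_{i:\,g_i=g}y_ix_i\qquad\text{and covariance }\ \frac{I_d}{d+\Delta^2n_g}.
$$

For any $w$ computed from the sample, it follows that

$$
\mathbb P\Big(\Big|\Delta w^\top U_g-\frac{\Delta^2n_g}{d+\Delta^2n_g}\,t_g\Big|>\varepsilon\|w\|\Big)\le2e^{-\varepsilon^2d/(2\Delta^2)} .
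$$

A union bound over the list leaves an exponentially small probability.

Now write $U=QG^{1/2}$. The pair $Q$ is uniform and independent of $G=U^\top U$. By the Wishart density, the event $\|G-I_2\|\le n^{-2}$ has probability at least $n^{-O(1)}$. The failure probability therefore still tends to zero after conditioning on it.

On this event $\|U-Q\|\le n^{-2}$, so the laws of the sample under $U$ and under $Q$ are within $O(n^{-3/2})$ in total variation. We may thus replace $U$ by $Q$. Since $\Delta^2n_g/(d+\Delta^2n_g)\to2\pi_g/(2\pi_g+\psi\sigma^2)$ and $t_g=O_P(\nu)$, the lemma follows. ∎

### A.3 Proof of Theorem 2

The proof rests on a finite-sample bound, which is proved in Appendix A.4. Let $\mathcal O$ be the group of orthogonal maps of $\mathbb R^n$ that fix $N$ pointwise.

**Proposition 3 (Gaussian tails for fitted margins).** *There is an absolute constant $C$ such that the following holds for $R\ge n\ge C$. Let $K_0\succeq0$ satisfy $\|K_0\|\le R$ and have rank at most $r$, where $1\le r\le n-5$. Let $\ell_{\pm1}$ be convex with $R$-Lipschitz derivatives, and set $\alpha(m)_i=-\ell_{y_i}'(m_i)$. Let $K=OK_0O^\top$, with $O$ Haar-distributed on $\mathcal O$. Then $m=K\alpha(m)$ has a unique solution $\hat m$. For every unit vector $q_0\in N^\perp$ and every $\tau>0$,*

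$$
\mathbb P\Big(\|\alpha(\hat m)\|\le R,\ \ \|\hat m^\perp\|\ge\frac1R,\ \ |q_0^\top\hat m|\ge\frac{\tau\,\|\hat m^\perp\|}{(1-r/n)\sqrt n}\Big)\le R^Ce^{-\tau^2/2}.
$$

We deduce Theorem 2 in three steps.

**Step 1: smoothing the loss.** Replace each loss by its Moreau envelope with parameter $\eta=R^{-7}$. The envelope is convex and has an $R^7$-Lipschitz derivative. Let $\bar m=K\bar\alpha$ be the solution for the smoothed losses. It satisfies $\bar\alpha_i\in-\partial\ell_{y_i}(\bar m_i+\eta\bar\alpha_i)$.

For a regular fit $(m,\alpha)$, monotonicity of the subdifferential gives

$$
(\bar\alpha-\alpha)^\top K(\bar\alpha-\alpha)+\eta\,\bar\alpha^\top(\bar\alpha-\alpha)\le0 .
$$

Therefore $\|\bar\alpha\|\le\|\alpha\|\le R$ and $\|\bar m-m\|^2\le\|K\|\,\eta R^2\le R^{-4}$. Since $\nu\ge1/R$, it suffices to prove the claim for $\bar m$. The claim is immediate if $\|\bar m^\perp\|<R^{-7}$.

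**Step 2: a model without groups.** Let $\mathbb P_0$ be the law of $Z$ when the middle term of (4) is removed. For $O\in\mathcal O$, the matrix $OZ$ has the same law as $Z$ under $\mathbb P_0$.

The moments in Definition 1 are functions of $Z^\top Z$, $Z^\top\mathbf 1$ and $Z^\top y$, and replacing $Z$ by $OZ$ changes none of them. It therefore leaves $T$, $c$ and the losses unchanged. The signed preprocessed design is $ZA^\top T^\top+yc^\top$, so $K$ becomes $OKO^\top$. The rank of $K$ is at most $r=d+1$.

Put $\beta=\|h\|/\|q\|$, which is of order $\sqrt n$. Let $E$ be the event that some probe in the list has $\|K\|\le R$, $\|\bar\alpha\|\le R$, $\|\bar m^\perp\|\ge R^{-7}$ and

$$
|q^\top\bar m|\ge(1+\varepsilon)\,\|h\|\,\frac{\|\bar m^\perp\|}{(1-r/n)\sqrt n}.
$$

Replace $Z$ by $OZ$ for an independent Haar $O$, and condition on $Z$. Proposition 3, with $R^7$ in place of $R$ and $\tau=(1+\varepsilon)\beta$, gives

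$$
\mathbb P_0(E)\le R^{7C+1}e^{-(1+\varepsilon)^2\beta^2/2}.
$$

**Step 3: change of measure.** The removed term of (4) has Frobenius norm $\beta$. Under the true law $\mathbb P$, the log-likelihood ratio $\log(d\mathbb P/d\mathbb P_0)$ is therefore $\mathcal N(\beta^2/2,\beta^2)$. Splitting according to whether it exceeds $(1+\varepsilon)\beta^2/2$ gives

$$
\mathbb P(E)\le\Phi(-\varepsilon\beta/2)+e^{(1+\varepsilon)\beta^2/2}\,\mathbb P_0(E)\to0,
$$

because $\log R=o(n)$. The bound does not depend on $A$. Since $r/n\to\psi$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.4 Proof of Proposition 3

We need two auxiliary lemmas. Write $\mathsf e_k$ for the $k$-th elementary symmetric polynomial of the eigenvalues of a matrix.

**Lemma 4 (Conditional determinant).** *For a fixed vector $\alpha$ and a fixed diagonal matrix $D\succeq0$,*

$$
\mathbb E\big[\det(I+KD)\mid K\alpha\big]\le16n^4\sum_{k=0}^r\frac{\mathsf e_k(D)\,\mathsf e_k(K_0)}{\binom nk}.
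$$

*Proof.* Let $(\lambda_j,v_j)$ be the eigenpairs of $K_0$. Expanding in principal minors and using the Cauchy–Binet formula gives

$$
\det(I+KD)=\sum_{k=0}^r\ \sum_{|S|=|S'|=k}\ \prod_{i\in S}D_{ii}\prod_{j\in S'}\lambda_j\ \big\langle e_S,(\wedge^kO)\,v_{S'}\big\rangle^2 ,
$$

where $e_S$ and $v_{S'}$ are the corresponding unit wedge products.

Condition on $\omega=O^\top\alpha$. Then condition on the restriction of $O$ to a four-dimensional space $W$, chosen from $\omega$, that contains $N$, $\omega$ and $K_0\omega$. This determines $K\alpha=OK_0\omega$. Conditionally, $O=O_1(I_W\oplus H)$, with $O_1$ fixed and $H$ Haar-distributed on the orthogonal group of $W^\perp$.

The space $\wedge^k\mathbb R^n$ splits into at most 16 orthogonal blocks, each a copy of $\wedge^{k-j}W^\perp$ for some $0\le j\le4$. For a unit vector $v$ in one block, the second-moment matrix of $(\wedge^{k-j}H)v$ commutes with all signed permutations. It therefore equals $I/\binom{n-4}{k-j}$.

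We have $\binom nk\le n^4\binom{n-4}{k-j}$ for every nonzero block. By Cauchy–Schwarz over the blocks, each squared inner product above has conditional mean at most $16n^4/\binom nk$. Summing proves the lemma. ∎

**Lemma 5 (Invariant densities).** *Let $N'\subset\mathbb R^n$ have dimension three, and let $U=U_1+\epsilon\zeta$, where $\zeta$ is standard Gaussian and independent of $U_1$. Suppose that the law of $U$ is invariant under the orthogonal maps that fix $N'$ pointwise. Then its density at $u\notin N'$ is at most $n\epsilon^{-4}$ divided by the area of the sphere in $\mathbb R^{n-3}$ of radius $\operatorname{dist}(u,N')$.*

*Proof.* By invariance, the density is the joint density of $(P_{N'}U,\operatorname{dist}(U,N'))$ divided by that area. Given $U_1$, these two variables are independent. The first has density at most $\epsilon^{-3}$.

The density of the second is $\epsilon^{-1}$ times the Gaussian surface measure of a sphere in $\mathbb R^{n-3}$. That measure is at most $n$. Indeed, the unit normal has $\ell_1$ norm at least one, each line parallel to an axis meets the sphere at most twice, and the one-dimensional Gaussian density is below $1/2$. ∎

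*Proof of Proposition 3.* All constants implicit in $O(\cdot)$ are absolute. Call the event in the proposition *bad*. It is empty unless $\tau\le(1-r/n)\sqrt n$, which we assume. On the bad event, $\|\hat m\|\le R^2$.

**Step 1: the solution map.** Let $F(m)=m-K\alpha(m)$. The equation $F(m)=e$ holds exactly when $m=e+K^{1/2}\theta$, where $\theta$ minimizes the strongly convex function

$$
\sum_i\ell_{y_i}\big((e+K^{1/2}\theta)_i\big)+\tfrac12\|\theta\|^2 .
$$

So $F$ is a bijection. For any $m$ and $m'$, we have $F(m)-F(m')=(I+K\bar D)(m-m')$ for a diagonal matrix $0\preceq\bar D\preceq RI$. Moreover,

$$
(I+K\bar D)^{-1}=I-K^{1/2}\big(I+K^{1/2}\bar DK^{1/2}\big)^{-1}K^{1/2}\bar D .
$$

Hence $F^{-1}$ is $2R^2$-Lipschitz. The Jacobian of $F$ is $I+KD(m)$ almost everywhere, where $D(m)=\operatorname{diag}(\ell''_{y_i}(m_i))$.

Within each class, $\alpha(m)_i$ is a nonincreasing function of $m_i$. Therefore

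$$
\langle m^\perp,\alpha(m)^\perp\rangle\le0\qquad\text{for every }m.
\tag{5}
$$

**Step 2: nearly quadratic losses.** Put $\delta=R^{-10}$. Consider the part of the bad event on which $\alpha(\hat m)^\perp$ is within $\delta$ of the line spanned by $\hat m^\perp$. By (5), we can write

$$
\alpha(\hat m)=-\kappa\hat m+v+e,\qquad 0\le\kappa\le R^2,\quad v\in N,\quad\|v\|\le2R^4,\quad\|e\|\le\delta .
$$

Then $\hat m=(I+\kappa K)^{-1}K(v+e)$. Round $(\kappa,v)$ to a point $(\kappa_0,v_0)$ of a $\delta$-net of size $R^{O(1)}$. The vector $\hat m$ is within $5R^{-4}$ of

$$
m'=(I+\kappa_0K)^{-1}Kv_0=O\,(I+\kappa_0K_0)^{-1}K_0v_0 .
$$

On the bad event, it follows that $m'^\perp\ne0$ and $|q_0^\top m'|\ge(\tau/\sqrt n-10R^{-3})\|m'^\perp\|$.

For each point of the net, $m'^\perp$ is uniform on a sphere in $N^\perp$. A uniform unit vector $\omega\in N^\perp$ satisfies $\mathbb P(|q_0^\top\omega|\ge t)\le2e^{-(n-2)t^2/2}$. A union bound shows that this part of the bad event has probability at most $R^{O(1)}e^{-\tau^2/2}$.

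**Step 3: localization.** On the rest of the bad event, the parallelogram spanned by $\hat m^\perp$ and $\alpha(\hat m)^\perp$ has area at least $\delta/R$. Define

$$
\Theta(m)=\big(P_Nm,\ P_N\alpha(m),\ \|m^\perp\|^2,\ \langle m^\perp,\alpha(m)^\perp\rangle,\ \|\alpha(m)^\perp\|^2\big)\in\mathbb R^7 .
$$

Let $L\ge10$ be an absolute constant, to be fixed in Step 4. Cover the possible values of $\Theta(\hat m)$ by $R^{O(1)}$ cubes of side $R^{-L}$. It suffices to treat one cube. Fix a value $m_0$ of $\hat m$ that belongs to the remaining bad event and has $\Theta(m_0)$ in this cube. Put $\alpha_0=\alpha(m_0)$ and

$$
\mathcal E=\Big\{m:\ \|\Theta(m)-\Theta(m_0)\|_\infty\le2R^{-L},\quad|q_0^\top m|\ge\frac{\tau\|m_0^\perp\|}{(1-r/n)\sqrt n}-R^{-4}\Big\}.
$$

Let $\epsilon=R^{-L-10}$, let $\zeta$ be an independent standard Gaussian vector, and let $\phi$ be the density of $\epsilon\zeta$. Suppose that the bad event occurs in this cube and that $\|\zeta\|\le2\sqrt n$. Then Step 1 shows that $F^{-1}(\epsilon\zeta)\in\mathcal E$.

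Given $O$, the vector $F^{-1}(\epsilon\zeta)$ has density $\phi(F(m))\det(I+KD(m))$. Also $\mathbb P(\|\zeta\|\le2\sqrt n)\ge1/2$. The probability we want is therefore at most

$$
2\int_{\mathcal E}\mathbb E\big[\phi(m-K\alpha(m))\det(I+KD(m))\big]\,dm\le32n^4\sum_{k=0}^rJ_k ,
\tag{6}
$$

where, by Lemma 4,

$$
J_k=\frac{\mathsf e_k(K_0)}{\binom nk}\int_{\mathcal E}\mathbb E\big[\phi(m-K\alpha(m))\big]\,\mathsf e_k(D(m))\,dm .
$$

**Step 4: orthogonal coordinates.** Fix $k$ and let $\rho=\max(k,1)/n\le r/n$. For $\kappa>0$, put $p=\rho\kappa$ and $p'=(1-\rho)\kappa$, and define

$$
u=m-p\,\alpha(m),\qquad u'=m+p'\alpha(m).
$$

Write $u_0$ and $u_0'$ for their values at $m_0$. Choose $\kappa$ so that $u_0^\perp$ and $u_0'^\perp$ are orthogonal. That is, $\kappa$ is the positive root of

$$
\rho(1-\rho)\|\alpha_0^\perp\|^2\kappa^2-(1-2\rho)\langle m_0^\perp,\alpha_0^\perp\rangle\kappa-\|m_0^\perp\|^2=0 .
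$$

Put $s=\|u_0^\perp\|/\sqrt n$. We have $m_0=(1-\rho)u_0+\rho u_0'$. Orthogonality gives the upper bound below, and (5) gives the lower bound:

$$
R^{-3/2}\le\frac{\|m_0^\perp\|}{\sqrt n}\le s\le\frac{\|m_0^\perp\|}{(1-r/n)\sqrt n}.
\tag{7}
$$

Since $\delta\le\|\alpha_0^\perp\|\le R$ and $R^{-1}\le\|m_0^\perp\|\le R^2$, the root $\kappa$ lies between $R^{-O(1)}$ and $R^{O(1)}$. The product $\|u_0^\perp\|\,\|u_0'^\perp\|$ is $\kappa$ times the area in Step 3. Hence both norms also lie between $R^{-O(1)}$ and $R^{O(1)}$. These exponents do not depend on $L$.

The vector $P_Nu$ and the Gram matrix of $(u^\perp,u'^\perp)$ are linear in $\Theta(m)$, with coefficients bounded by $R^{O(1)}$. We can therefore fix $L$ so that, for all $m\in\mathcal E$, the space $N'=N+\operatorname{span}(u')$ has dimension three and

$$
\operatorname{dist}(u,N')^2=ns^2\big(1+O(1/n)\big),\qquad\|u-P_Nu_0\|^2=ns^2\big(1+O(1/n)\big).
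\tag{8}
$$

**Step 5: comparison with a Gaussian density.** Let $B=\kappa(K+p'I)^{-1}$ and $V=(K-pI)(K+p'I)^{-1}$. A direct calculation gives

$$
B\big(m-K\alpha(m)\big)=u-Vu' .
$$

The determinant of $B$ is not random. Hence, for fixed $m$,

$$
\mathbb E\big[\phi(m-K\alpha(m))\big]=\det B\cdot f_U(u),
$$

where $f_U$ is the density of $U=Vu'+\epsilon B\zeta$.

If $H$ is orthogonal and fixes $N'$ pointwise, then $(HO,H\zeta)$ has the same law as $(O,\zeta)$, and this substitution turns $U$ into $HU$. The singular values of $\epsilon B$ are at least $R^{-O(1)}$, so $U$ has an independent isotropic Gaussian component of that size. Lemma 5 therefore applies.

Let $\varphi$ be the density of $\mathcal N(P_Nu_0,s^2I_n)$. By (8) and Stirling's formula, the area of the sphere in Lemma 5 is at least $R^{-O(1)}/\varphi(u)$. Thus

$$
f_U(u)\le R^{O(1)}\varphi(u)\qquad\text{for }m\in\mathcal E .
$$

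Now use

$$
\mathsf e_k(D)\le p^{-k}\det(I+pD),\qquad \mathsf e_k(K_0)\le p'^{\,k}\det(I+K_0/p'),\qquad \det B=\frac{(1-\rho)^{-n}}{\det(I+K_0/p')} .
$$

The determinants that involve $K_0$ cancel, and we obtain

$$
J_k\le\frac{R^{O(1)}}{\binom nk\rho^k(1-\rho)^{n-k}}\int_{\mathcal E}\varphi(u)\det\big(I+pD(m)\big)\,dm .
\tag{9}
$$

For $k\ge1$, the denominator is the largest probability of a binomial distribution, so it is at least $1/(n+1)$. For $k=0$, it is at least $1/4$.

**Step 6: Gaussian concentration.** The map $m\mapsto u$ is a bijection with Jacobian $I+pD(m)$. Its inverse $\Psi$ acts on each coordinate by a 1-Lipschitz function that depends only on the class. The integral in (9) is therefore $\mathbb P(\Psi(u)\in\mathcal E)$ for $u\sim\mathcal N(P_Nu_0,s^2I_n)$.

The coordinates of $\Psi(u)$ are identically distributed within each class, and $q_0$ sums to zero within each class. So $q_0^\top\Psi(u)$ has mean zero, and it is a 1-Lipschitz function of $u$. By (7), membership of $\mathcal E$ requires $|q_0^\top\Psi(u)|\ge s(\tau-1/n)$. Gaussian concentration bounds the integral by

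$$
2\exp\big(-(\tau-1/n)_+^2/2\big)\le6e^{-\tau^2/2}.
$$

Substituting into (9) and (6), summing over the cubes and adding the bound from Step 2 completes the proof. ∎

### A.5 Proof of Proposition 2

Least squares is equivariant under invertible maps, so we take $A=I$.

**Lemma 6 (Least squares with group targets).** *Let $v\in\mathbb R^n$ equal a fixed number $v_g$ on group $g$, and let $w=Z^\dagger v$. Define*

$$
b_g^\circ=\frac{2\pi_gv_g}{2\pi_g+\sigma^2},\qquad S^2=\frac{(b_+^\circ)^2+(b_-^\circ)^2}{\Delta^2},\qquad \Gamma^2=S^2+\sum_g\pi_g(v_g-b_g^\circ)^2 .
$$

*Then $b_g\xrightarrow{p}b_g^\circ$ and $\nu^2\xrightarrow{p}S^2+\frac{\psi}{1-\psi}\Gamma^2$. Within group $g$, the empirical distribution of the residuals converges weakly in probability to a Gaussian with mean $(1-\psi)(v_g-b_g^\circ)$ and variance at most $\Gamma^2$.*

*Proof.* Write $Z=(Z_1,E)$, where $Z_1$ holds the first two columns. Let $P$ project onto the orthogonal complement of the columns of $E$. The two blocks of $w$ are

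$$
w_1=(Z_1^\top PZ_1)^{-1}Z_1^\top Pv,\qquad w_E=E^\dagger(v-Z_1w_1),
$$

and the residual vector is $P(v-Z_1w_1)$.

The matrix $E$ is standard Gaussian and independent of $Z_1$, and $\operatorname{tr}(E^\top E)^{-1}\xrightarrow{p}\psi/(1-\psi)$. By rotation invariance, any $u$ that is independent of $E$ and has $\|u\|^2=O_P(n)$ satisfies

$$
\frac{u^\top Pu}{n}=(1-\psi)\frac{\|u\|^2}{n}+o_P(1),\qquad\|E^\dagger u\|^2=\frac{\psi}{1-\psi}\cdot\frac{\|u\|^2}{n}+o_P(1).
$$

By polarization, $w_1$ converges to the population least-squares solution $w_1^\circ$. In the orthonormal basis $\mu_g/\Delta$, its coordinates are $\pi_g\Delta v_g/(1+\pi_g\Delta^2)=b_g^\circ/\Delta$. The vector $u=v-Z_1w_1^\circ$ has independent $\mathcal N(v_g-b_g^\circ,S^2)$ entries, so $\|u\|^2/n\xrightarrow{p}\Gamma^2$. This gives the limits of $b_g$ and $\nu$.

Given $u$, the component of $Pu$ orthogonal to $u$ has a uniform direction. Its squared norm is $n\psi(1-\psi)\Gamma^2+o_P(n)$. The residual vector is therefore within $o_P(\sqrt n)$ of

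$$
(1-\psi)u+\sqrt{\psi(1-\psi)}\,\Gamma\zeta
$$

for an independent standard Gaussian $\zeta$. Since $S\le\Gamma$, the last claim follows. ∎

For whitened least squares, $K$ is a projection, $\|\alpha\|\le\sqrt n$ and $w=\frac12Z^\dagger\mathbf 1$. The factor $\frac12$ does not affect $\mathrm M$, so apply Lemma 6 with $v=\mathbf 1$.

The quantity $\Gamma^2$ is the smallest population squared error, and the vector $\sigma e_1$ has error $\sigma^2$. Hence $S^2\le\Gamma^2\le\sigma^2$. The limit of $\nu^2$ is thus positive and at most $\sigma^2/(1-\psi)$. Finally, $\min_gb_g^\circ=2\pi/(2\pi+\sigma^2)$. This proves the proposition. ∎

### A.6 Proof of Theorem 3

**Part (a).** By (3) and Bessel's inequality,

$$
\sum_g\frac{t_g^2}{\Delta^2+\psi/\pi_g}\le\nu^2\big(1+o_P(1)\big).
$$

Lemma 1 gives $t_g=b_g(\Delta^2+\psi/\pi_g)/\Delta^2+o_P(\nu)$. Therefore

$$
\min_g\frac{b_g^2}{\nu^2}\,\Big(\frac2{\Delta^2}+\frac{\psi}{\Delta^4\pi(1-\pi)}\Big)\le1+o_P(1).
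$$

The bracket equals $\mathrm M_*^{-2}$.

**Part (b).** Take $A=I$ by equivariance. Below, $C$ depends only on $\psi$, and $\sigma$ is small enough in terms of $\psi$.

We start with the true groups. Let $v^*$ have entries $v_g=1+\sigma^2/(2\pi_g)$, and let $w^*=Z^\dagger v^*$. In Lemma 6, $b_g^\circ=1$, $S^2=\sigma^2$ and $\Gamma^2=\sigma^2+\sigma^4/(4\pi(1-\pi))$. Hence

$$
\mu_g^\top w^*\xrightarrow{p}1,\qquad\|w^*\|\xrightarrow{p}\frac{1}{\sqrt{1-\psi}\,\mathrm M_*}\ge\sigma .
\tag{10}
$$

Next we count the flagging errors. In the first regression, the limiting residuals of group $g$ have mean $(1-\psi)\sigma^2/(2\pi_g+\sigma^2)$ and standard deviation at most $\sigma$. Put $\varepsilon_\sigma=\exp(-\sigma^{-1/2}/8)$.

- The majority mean is at most $\sigma^2\le\sigma^{3/4}/2$. So at most a fraction $\varepsilon_\sigma+o_P(1)$ of the majority is flagged.
- If $\pi\le\sigma^{3/2}$, the minority mean is at least $(1-\psi)\sigma^{1/2}/3\ge2\sigma^{3/4}$. So at most a fraction $\varepsilon_\sigma+o_P(1)$ of the minority is missed.

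If $\pi>\sigma^{3/2}$, we allow the whole minority to be missed. Each error changes a target by at most $\sigma^2/(2\pi)$. The targets $\hat v$ used in the second regression therefore satisfy

$$
\frac{\|\hat v-v^*\|^2}{n}\le\frac{\sigma^4}{4\pi^2}\Big(\varepsilon_\sigma+\pi\,\mathbb 1\{\pi>\sigma^{3/2}\}\Big)+o_P(1).
\tag{11}
$$

Finally, we bound the effect of these errors. Let $e=Z^\dagger(\hat v-v^*)$, so that the probe returns $w^*+e$ and $\|Ze\|\le\|\hat v-v^*\|$. Projecting out the two group indicators turns $Z$ into a standard Gaussian $(n-2)\times d$ matrix. With probability tending to one, it follows that $\|e\|\le C\|\hat v-v^*\|/\sqrt n$ and

$$
\sum_gn_g(\mu_g^\top e)^2=\|(Z-\Xi)e\|^2\le C\|\hat v-v^*\|^2 .
$$

These bounds hold for every $\hat v$, so no independence between the two regressions is needed. By (10) and (11), the squared relative changes in $b_g$ and $\nu$ are at most

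$$
C\,\frac{\sigma^4}{\pi^2}\Big(\varepsilon_\sigma+\pi\,\mathbb 1\{\pi>\sigma^{3/2}\}\Big)\Big(\frac1\pi+\frac1{\sigma^2}\Big)+o_P(1)\le C\sigma^{1/2}+o_P(1).
$$

The last step uses $\pi\ge\exp(-\sigma^{-1/3})$ for the term with $\varepsilon_\sigma$, and $\pi>\sigma^{3/2}$ for the other term. Together with (10), this proves part (b). ∎
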